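# The Approximability of the Truncated Quadratic Motion Energy on the Pixel Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Motion estimation assigns a two-dimensional displacement to every pixel. Boykov, Veksler and Zabih do this by minimizing an energy with a truncated quadratic penalty. They show how to come within a factor $2c$ of the minimum, where $c$ is the ratio of the largest to the smallest nonzero penalty. We determine how far this factor can be improved when $c$ is part of the input.

It is NP-hard to achieve the factor $c^{1/2-\epsilon}$. This holds on the unweighted 4-connected grid, for two images with five grey levels, provided that an exact intensity match is free and a gross mismatch costs at least as much as a discontinuity. In the other direction, for arbitrary nonnegative data terms on this grid, we achieve any factor $\rho\ge5$ in time $2^{O(\sqrt c/\rho)}N^{O(1)}$, where $N$ is the number of pixel-label pairs. Polynomial time therefore suffices for the factor $\max\{5,\sqrt c/\log N\}$. Under the Gap Exponential Time Hypothesis this is optimal up to a constant, including the logarithm.

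**Index Terms** — Energy minimization, motion, optical flow, semi-metric, truncated quadratic, hardness of approximation, Markov Random Fields.

## 1 Energy minimization for motion

Given two images $I$ and $I'$, the motion problem asks for a displacement $f_p$ at each pixel $p$. The point $p+f_p$ of the second image should resemble the point $p$ of the first, and neighboring pixels should usually move alike. Boykov, Veksler and Zabih [4, Section 8.5] express this, up to scaling, by the energy

$$E(f)=\sum_{p\in\mathcal P}D_p(f_p)+\sum_{\{p,q\}\in\mathcal N}V(f_p,f_q),\tag{1}$$

$$V(\alpha,\beta)=\min\bigl(K,\|\alpha-\beta\|^2\bigr).\tag{2}$$

Here $\mathcal P$ is a rectangular grid, and $\mathcal N$ consists of its horizontally and vertically adjacent pairs. The label set $\mathcal L$ is a rectangle in $\mathbb Z^2$, the data terms $D_p$ are nonnegative, and $K$ is a positive integer. We call this the *motion energy*, and write $N=|\mathcal P||\mathcal L|$. An algorithm *achieves the factor* $\rho$ if its output always satisfies $E(f)\le\rho\min E$. Logarithms are to base 2.

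The penalty (2) is a semi-metric, since in general it violates the triangle inequality. For semi-metrics, Theorem 6.2 of [4] replaces $V$ by a Potts penalty and achieves the factor $2c$, where

$$c=\frac{\max_{\alpha\ne\beta}V(\alpha,\beta)}{\min_{\alpha\ne\beta}V(\alpha,\beta)}.$$

We may assume that $K$ is at most the largest squared distance in $\mathcal L$. Then $c=K$.

One might expect to do far better on the motion energy. Its graph is planar and unweighted, its penalty is a simple function of distance, and its data term comes from two images. We show that even with all these restrictions, the best polynomial-time factor is $c^{1/2\pm o(1)}$ unless P = NP. Under the Gap Exponential Time Hypothesis (Gap-ETH), it is

$$\Theta\left(1+\frac{\sqrt c}{\log N}\right).$$

These are worst-case statements in which $c$ grows. They assert no hardness for a fixed truncation, such as the value $K=8$ used in [4].

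Section 2 discusses earlier work, and Section 3 gives our assumptions and summarizes the results. Section 4 constructs the hard image pairs. Section 5 gives the algorithm, and Section 6 shows that the two bounds meet. Section 7 extends the lower bound to other penalties.

## 2 Related work

The quadratic penalty on displacements goes back to Horn and Schunck [12]. Global optimization over full two-dimensional label sets is also used in practice [7].

Sharp guarantees are mostly known for one-dimensional labels. There, convex penalties can be minimized exactly [14]. The truncated quadratic admits the factor $O(\sqrt K)$, by linear programming [6] or by range moves [18]. For an arbitrary metric, the algorithm of Kleinberg and Tardos [17] with the tree embeddings of [10] achieves $O(\log|\mathcal L|)$. Using a randomly shifted quadtree on the labels in the same framework gives $O(\sqrt c)$ for (2), which we regard as folklore. Our algorithm is of interest because it goes below $\sqrt c$.

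Earlier lower bounds leave our question open. The NP-hardness result of [4] concerns exact minimization, as does the theorem of Keysers and Unger [15] on elastic image matching. The inapproximability results for metric labeling [8, 20] use general graphs. The closest result is that of Li, Shekhovtsov and Huber [19], who prove very strong inapproximability on planar graphs. Their reduction chooses arbitrary interactions edge by edge, so it does not apply to a prescribed penalty. We know of no earlier superconstant lower bound for the motion energy on the grid.

Our techniques have several sources. Letting rows and columns carry values that are compared where they cross is the idea of Marx's tiling reductions [22]. Our construction realizes such a scheme with two images and a fixed form of penalty. The algorithm uses Arora's shifted quadtree [1], and it gives up on the middle of a busy segment much as Mitchell's guillotine method does [23]. Lemma 5.2 is an explicit discrete form of the classical entropy bound for functions of bounded variation [3]. Running times that are tight under Gap-ETH are known for other geometric problems [5, 16]. In particular, [16] also adapts the precision on a segment to how busy that segment is.

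## 3 Overview of the results

### 3.1 Image instances

Our lower bounds do not depend on a particular formula for the data term. Call $(p,\alpha)$ a *mismatch* if either of the following holds:

- $p+\alpha$ lies outside the frame;
- the intensities of $I$ in the $3\times3$ window at $p$ are all larger by at least 20, or all smaller by at least 20, than all intensities of $I'$ in the $3\times3$ window at $p+\alpha$.

Windows are clipped to the frame. Fix any rule for obtaining nonnegative data terms from two images such that

$$D_p(\alpha)=0\ \text{ if } I_p=I'_{p+\alpha},\qquad D_p(\alpha)\ge K\ \text{ if }(p,\alpha)\text{ is a mismatch}.\tag{3}$$

An *image instance* consists of $K$ and two $n\times n$ images with intensities in $\{0,20,40,60,80\}$. Its label set is $\{-n,\dots,n\}^2$.

Suitably weighted squared or absolute intensity differences satisfy (3), if displacements that leave the frame are charged in full. So does the sampling-insensitive measure of [2] used in [4], for any interpolation that stays within the range of the window. The balance required by (3) agrees with the experiment in [4], where a mismatch costs 400 and a discontinuity costs 320.

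### 3.2 Bounds

The table summarizes our results for the motion energy. Here $\epsilon>0$, $d\ge1$ and $0\le\theta<1/2$ are arbitrary constants, and $\delta>0$ is independent of them. The negative results hold for image instances. The positive results hold for arbitrary tables $D_p$.

| factor | time | status |
|---|---|---|
| $c^{1/2-\epsilon}$ | polynomial | impossible unless P = NP |
| $\max\{5,\sqrt c/(d\log N)\}$ | $N^{O(d)}$ | achieved |
| $\max\{5,\delta\sqrt c/(d\log N)\}$ | $O(N^d)$ | impossible under Gap-ETH |
| any $\rho\ge5$ | $2^{O(\sqrt c/\rho)}N^{O(1)}$ | achieved |
| $\rho=5c^\theta$ | $2^{\delta\sqrt c/\rho}N^{O(1)}$ | impossible under Gap-ETH |

### 3.3 Graph coloring

We reduce from 3-coloring. For a graph $G$ on $m$ vertices, let $\operatorname{del}(G)$ be the least number of vertices whose deletion leaves a 3-colorable graph. Deciding whether $\operatorname{del}(G)=0$ is NP-hard [11]. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $2^{o(m)}$ [13].

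We use Gap-ETH [9, 21] in its bounded-occurrence form, obtained by the standard reduction of [24]. It states that there are constants $\epsilon_1,\beta_1>0$ and $\Delta$ with the following property. Consider 3-CNF formulas with $m'$ clauses in which each variable occurs at most $\Delta$ times. No algorithm running in time $O(2^{\beta_1m'})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\epsilon_1m'$ clauses.

The appendix derives the following routine consequence.

**Lemma 3.1** *Under Gap-ETH there are $\epsilon_0,\beta_0>0$ such that no algorithm running in time $O(2^{\beta_0 m})$ distinguishes $\operatorname{del}(G)=0$ from $\operatorname{del}(G)\ge\epsilon_0m$.*

## 4 Constructing a hard pair of images

Let $G$ have vertices $0,\dots,m-1$, where $m\ge2$. Let $t$ be a positive integer, and put $w=t+5$. We construct two images of side $n=12mw$.

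The first image is a plaid, with one horizontal and one vertical stripe for each vertex. The second contains three horizontal and three vertical rails. A motion that matches intensities without tearing must send each stripe to a single rail, and this choice colors the vertex. Lemma 4.1 turns a coloring into a smooth motion. Lemma 4.3 shows that if no coloring exists, every motion has many faults.

Both images consist of *cells* $z=(x,y)$, where $0\le x,y<2mw$. The cell $z$ is the block of pixels $6z+\{0,\dots,5\}^2$. Each cell has a *type* $(\lambda,\mu)\in\{0,1,2\}^2$. Its three left columns have intensity $40+20\lambda$, and its three right columns have intensity $40-20\mu$.

A cell coordinate $x$ lies in *stripe* $i$ if $2iw\le x\le 2iw+w$. It is a *rail* if $x\in\{w,2w,3w\}$. The types are as follows, where $[\cdot]$ is 1 for a true statement and 0 for a false one, and $a,b\in\{1,2,3\}$.

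| image | cell $(x,y)$ | type |
|---|---|---|
| $I$ | $x$ and $y$ in the same stripe | $(2,1)$ |
| $I$ | $x$ in stripe $i$, $y$ in stripe $j$, and $ij$ an edge of $G$ | $(1,2)$ |
| $I$ | any other | $([y\text{ in a stripe}],[x\text{ in a stripe}])$ |
| $I'$ | $(aw+1,bw+1)$ with $a=b$ | $(2,1)$ |
| $I'$ | $(aw+1,bw+1)$ with $a\ne b$ | $(1,2)$ |
| $I'$ | any other | $([y\text{ is a rail}],[x\text{ is a rail}])$ |

Cells of type $(2,1)$ or $(1,2)$ are called *special*. Note that $I'$ does not depend on the edges of $G$.

**Lemma 4.1** *If $G$ is 3-colorable, there is a labeling $f$ with $I_p=I'_{p+f_p}$ for every $p$. It is constant on each cell, and $\|f_p-f_q\|^2\le1332<37^2$ for all $\{p,q\}\in\mathcal N$. All points $p+f_p$ lie in $[0,24w)^2$.*

PROOF: Let $\chi$ be a proper coloring with values in $\{1,2,3\}$. Set $\pi(x)=\chi(i)w$ on stripe $i$. Interpolate linearly between consecutive stripes, and keep $\pi$ constant after the last stripe. The slopes are integers of absolute value at most 2.

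Now add 2 to $\pi(x)$ at every $x$ outside the stripes for which $\pi(x)\equiv0$ or $1\pmod w$. After this change, $\pi(x)$ is a rail exactly when $x$ lies in a stripe, and $\pi(x)$ is never congruent to 1. Moreover,

$$w\le\pi(x)\le3w+2,\qquad|\pi(x+1)-\pi(x)|\le4.$$

Map a cell $z=(x,y)$ of $I$ to $\phi(z)=(\pi(x),\pi(y))$, adding $(1,1)$ if $z$ is special. For an ordinary cell, the properties of $\pi$ show that $\phi(z)$ has the same type as $z$. For a special cell, the same holds because $\chi$ is proper.

Put $f_p=6(\phi(z)-z)$ for every pixel $p$ of $z$. Then all intensities match. Between adjacent cells, $\phi(z)-z$ changes by at most 6 in one coordinate and by at most 1 in the other. The squared difference of the labels is therefore at most $36\cdot37=1332$. ■

Now let $f$ be an arbitrary labeling, and call $p+f_p$ the *target* of $p$. A *fault* is either a pixel $p$ for which $(p,f_p)$ is a mismatch, or a pair $\{p,q\}\in\mathcal N$ with $\|f_p-f_q\|\ge t$. A cell of $I$ is *clean* if it contains no faulty pixel and no endpoint of a faulty pair.

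We read the motion of a cell $z$ at two pixels,

$$z^+=6z+(1,1),\qquad z^-=6z+(4,1).$$

Their windows have constant intensities $40+20\lambda$ and $40-20\mu$, respectively. For $a\in\{1,2,3\}$, say that a pixel coordinate is *near* $a$ if it lies within 12 of $6aw$.

**Property 4.2** *Let $z$ be a clean cell of type $(\lambda,\mu)$.*

*(a) If $\lambda\ge1$, the second coordinate of the target of $z^+$ is near a unique value $b(z)$. If $\mu\ge1$, the first coordinate of the target of $z^-$ is near a unique value $a(z)$.*

*(b) Adjacent clean cells with $\lambda\ge1$ have the same value of $b$. Adjacent clean cells with $\mu\ge1$ have the same value of $a$.*

*(c) If $z$ has type $(2,1)$, then $a(z)=b(z)$. If it has type $(1,2)$, then $a(z)\ne b(z)$.*

PROOF: Let $\lambda\ge1$. Since $z^+$ is not a fault, the window at its target contains a pixel of intensity at least $40+20\lambda$. That pixel lies in a cell of $I'$ whose type has first entry at least $\lambda$. All such cells lie in the pixel rows $6bw,\dots,6bw+11$ for some $b\in\{1,2,3\}$. The argument for $z^-$ is symmetric. Coordinates near different values differ by at least $6w-24=6(t+1)$, which gives uniqueness and proves (a).

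If two pixels are joined by a path of at most six non-faulty pairs, their targets are less than $6(t+1)$ apart. Corresponding coordinates of these targets therefore cannot be near different values. This proves (b).

If $\lambda=2$, the pixel found above lies in a cell of type $(2,1)$. Both coordinates of the target of $z^+$ are then near $b(z)$. Since $z^-$ is three steps from $z^+$, we get $a(z)=b(z)$. If $\mu=2$, the coordinates of the target of $z^-$ are near $a(z)$ and near some $b\ne a(z)$, respectively. The same reasoning gives $b(z)=b$. ■

**Lemma 4.3** *Every labeling has at least $w\operatorname{del}(G)/4$ faults.*

PROOF: Fix an offset $r\in\{0,\dots,w\}$. Associate with vertex $i$ the row of cells and the column of cells that have coordinate $2iw+r$. Let $U$ be the set of vertices for which both lines consist entirely of clean cells.

For $i\in U$, Property 4.2(b) makes $b$ constant on the row and $a$ constant on the column. The two lines cross in a cell of type $(2,1)$, so the constants agree. Call their common value $\chi(i)$. If $i,j\in U$ are adjacent in $G$, the column of $i$ meets the row of $j$ in a cell of type $(1,2)$. Hence $\chi(i)\ne\chi(j)$.

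Thus $U$ induces a 3-colorable graph, so at least $\operatorname{del}(G)$ lines of offset $r$ contain a cell that is not clean. Different offsets use different lines. A cell lies on at most two lines, and a fault affects at most two cells. Summing over $r$ proves the lemma. ■

**Theorem 4.4** *Let $K\ge36$ and $t=\lceil\sqrt K\rceil$. If $G$ is 3-colorable, the resulting image instance has $\min E<2^{16}m^2w^2$. For every $G$, the energy of a labeling is at least $K$ times its number of faults, and so is at least $Kw\operatorname{del}(G)/4$.*

PROOF: At most $48m^2w^2$ neighboring pairs join different cells. Since $48\cdot1332<2^{16}$, Lemma 4.1 gives the first claim. Each fault costs at least $K$ by (2) and (3), so Lemma 4.3 gives the second. ■

**Corollary 4.5** *Let $s>0$ and $\rho\le2^{-19}s\sqrt K/m^2$. Given a labeling within a factor $\rho$ of the minimum, counting its faults distinguishes $\operatorname{del}(G)=0$ from $\operatorname{del}(G)\ge s$.*

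PROOF: We have $w\le2\sqrt K$. In the first case the labeling has fewer than $2^{16}\rho m^2w^2/K\le sw/4$ faults. In the second it has at least $sw/4$. ■

## 5 Finding an approximate minimum

We now consider the motion energy with arbitrary nonnegative data terms. The algorithm cuts the image along the segments of a quadtree and guesses an approximation of the labeling on each segment.

Section 5.1 shows how to optimize over these guesses. Section 5.2 constructs a short list of guesses whose error is small even when summed over all levels of the quadtree. Losing a factor for the number of levels would cancel the logarithm that we want to gain.

We extend $V$ to $\mathbb Q^2$ by formula (2). Since $\sqrt V$ is a metric,

$$V(\alpha,\beta)\le2V(\alpha,z)+2V(z,\beta).\tag{4}$$

### 5.1 Optimizing over codebooks

Let $M$ be the least power of two that is at least both side lengths of the image. Translate the image by a vector in $\{0,\dots,M-1\}^2$, so that it lies in the box $\{0,\dots,2M-1\}^2$. Split this box recursively into quarters.

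When a square of side $2\ell$ is split, the neighboring pairs that join different quarters form four *segments* of $\ell$ pairs each. Every neighboring pair belongs to exactly one segment.

A *codebook* $\mathcal Z_\ell$ is a finite set of sequences of $\ell$ points of $\mathbb Q^2$. Choosing a sequence from $\mathcal Z_\ell$ for each segment of length $\ell$ assigns a point $z_{pq}$ to every neighboring pair. Define

$$\tilde E(z)=\sum_{p\in\mathcal P}\ \min_{\alpha\in\mathcal L}\Bigl(D_p(\alpha)+2\sum_{q:\{p,q\}\in\mathcal N}V(\alpha,z_{pq})\Bigr).\tag{5}$$

By (4), the minimizing labels form a labeling of energy at most $\tilde E(z)$.

For a sequence $F=(F_0,\dots,F_{2M-1})$ of labels, write $u(F)=\sum_yV(F_y,F_{y+1})$. For a dyadic interval $\sigma$ of length $\ell\le M$, write

$$\operatorname{err}(\sigma)=\frac1\ell\min_{z\in\mathcal Z_\ell}\sum_{y\in\sigma}V(F_y,z_y),$$

where $z$ is indexed by $\sigma$. We say that the codebooks have *loss* $\Lambda$ if $\sum_\sigma\operatorname{err}(\sigma)\le\Lambda u(F)$ for every $F$. The sum runs over the dyadic intervals of all lengths up to $M$.

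**Lemma 5.1** *Given codebooks of size at most $Q$ and loss $\Lambda$, the factor $4+6\Lambda$ can be achieved with $Q^8N^{O(1)}$ operations.*

PROOF: For each translation we minimize (5) by dynamic programming. Each side of a quadtree square lies within a single segment or on the boundary of the box. For every choice of sequences on these at most four segments, we store the least total contribution to (5) of the pixels in the square. The table of a square is obtained from the tables of its quarters by trying all choices on the four segments between them. This involves at most $Q^8$ combinations. We return the best labeling found over all translations.

Let $f^*$ be optimal. In each pair $\{p,q\}$, let $p$ be the pixel with the smaller coordinate. By (4),

$$2V(f^*_p,z_{pq})+2V(z_{pq},f^*_q)\le6V(f^*_p,z_{pq})+4V(f^*_p,f^*_q).$$

Consequently,

$$\tilde E(z)\le4E(f^*)+6\sum_{\{p,q\}\in\mathcal N}V(f^*_p,z_{pq}).\tag{6}$$

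On each segment, choose the sequence that minimizes its part of the last sum.

Now take a uniformly random translation and condition on its vertical component. Consider a column of the image other than the last. Let $F$ be its sequence of optimal labels, extended to the box by repeating the end values.

The pairs between this column and the next are divided into segments of a common length $\ell$, which correspond to the dyadic intervals of that length. Here $\ell$ is the largest power of two dividing the translated coordinate of the next column. Each value $\ell$ thus has probability at most $1/\ell$. The expected contribution of these pairs to the sum in (6) is therefore at most $\sum_\sigma\operatorname{err}(\sigma)\le\Lambda u(F)$.

Rows are treated in the same way. The values $u(F)$ of all rows and columns add up to at most $E(f^*)$. Hence some translation has $\min_z\tilde E(z)\le(4+6\Lambda)E(f^*)$. ■

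### 5.2 Constructing the codebooks

A *step* on an integer interval $W$ is a function $y\mapsto v\cdot[y\ge y_0]$. Its position is $y_0\in W$, and its direction $v$ is one of $(\pm1,0)$ and $(0,\pm1)$.

**Lemma 5.2** *For positive integers $a,b$ there is an explicit list of at most $64^b$ functions $W\to\mathbb Q^2$ with the following property. For every sum $H$ of at most $a$ steps, some function $Z$ on the list satisfies*

$$\sum_{y\in W}\|H(y)-Z(y)\|^2\le6|W|(a/b)^2.$$

PROOF: Let $\eta=a/b$. Write $H=\sum_vvH_v$, where $H_v(y)$ counts the steps of direction $v$ at positions up to $y$. Put

$$H'=\eta\sum_vv\lfloor H_v/\eta\rfloor.$$

Then $\|H(y)-H'(y)\|^2\le2\eta^2$ everywhere, and $H'$ is $\eta$ times a sum of at most $b$ steps.

Divide $W$ into $b$ consecutive blocks of length at most $\lceil|W|/b\rceil$. If block $i$ contains $k_i\ge1$ steps of $H'$, divide it into $k_i$ pieces of length at most $\lceil|W|/(bk_i)\rceil$. Both divisions follow a fixed rule, and empty parts are allowed. Obtain $Z$ by moving each step to the first position of its piece.

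Suppose piece $j$ of block $i$ contains $k_{ij}$ steps. Moving them changes the function only within that piece, at fewer than $|W|/(bk_i)$ positions, and by at most $\eta k_{ij}$ in norm. Hence

$$\sum_y\|H'(y)-Z(y)\|^2\le\eta^2\sum_{i:k_i\ge1}\frac{|W|}{bk_i}\sum_jk_{ij}^2\le\eta^2\frac{|W|}b\sum_ik_i\le\eta^2|W|.$$

The error bound follows because $(\sqrt2+1)^2<6$.

The function $Z$ is determined by the numbers $k_i$, the numbers $k_{ij}$, and the directions of the steps in order. These have at most $\binom{2b}b$, $\prod_{i:k_i\ge1}\binom{2k_i-1}{k_i}$ and $4^b$ possibilities, respectively. Each count is at most $4^b$. ■

We next measure how often a position has much energy on both sides of it. Given $F$, place $V(F_y,F_{y+1})$ *tokens*, in a fixed order, between positions $y$ and $y+1$. The tokens of $\sigma$ are those between two of its positions. For $y\in\sigma$, let $e^-(y)$ and $e^+(y)$ count the tokens of $\sigma$ before and after $y$. Define

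$$S_j(\sigma)=\{y\in\sigma:\ \min(e^-(y),e^+(y))\ge2^j\}.$$

**Lemma 5.3** *For every $j\ge0$,*

$$\sum_\sigma\frac{|S_j(\sigma)|}{|\sigma|}\le\frac{2u(F)}{2^j}.$$

PROOF: Mark every $2^j$-th token of the whole sequence. Call the set of positions between two consecutive marks a *gap*. There are at most $u(F)/2^j$ gaps.

If $y\in S_j(\sigma)$, then $\sigma$ has a marked token on each side of $y$. So $y$ lies in a gap contained in $\sigma$. The dyadic intervals containing a given nonempty gap $\Gamma$ have distinct lengths, all powers of two and all at least $|\Gamma|$. Thus $\sum_{\sigma\supseteq\Gamma}|\Gamma|/|\sigma|\le2$. Summing over the gaps proves the lemma. ■

**Lemma 5.4** *Let $B,h$ be positive integers and let $T=2^h$. There are explicit codebooks of size $2^{O(B)}(NT)^{O(1+T/K)}$ whose loss is*

$$\Lambda=\frac{2K}T+\frac{864\,T}{B^2}.$$

PROOF: We describe an approximation $z$ to $F$ on an interval $\sigma$ of length $\ell$. We then count the possible descriptions and bound the error.

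*The approximation.* Divide $\sigma$ into the prefix and suffix

$$A^-=\{y:e^-(y)\le e^+(y),\ e^-(y)<T\},\qquad A^+=\{y:e^+(y)<e^-(y),\ e^+(y)<T\},$$

and the remainder, which is $S_h(\sigma)$. On the remainder put $z_y=0$, at a cost of at most $K$ per position. We describe $z$ on $A^-$. The description on $A^+$ is its mirror image.

Call a difference $F_{y+1}-F_y$ *long* if its squared norm exceeds $K$. A long difference has $K$ tokens, so $A^-$ contains at most $T/K$ of them. We record their positions and values exactly, together with the first label of $\sigma$.

Any other difference $v$ is an integer vector, so it is a sum of $\|v\|_1\le\|v\|^2$ signed unit coordinate vectors. Attach these vectors to distinct tokens of that difference.

Number the tokens of $\sigma$ from 1. For $0\le j<h$, let $H_j(y)$ be the sum of the vectors attached to those tokens that precede $y$ and have numbers in $[2^j,2^{j+1})$. On $A^-$, the sequence $F$ equals its recorded part plus $\sum_jH_j$.

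On $A^-$, the function $H_j$ vanishes outside $A^-\cap S_j(\sigma)$, which is a suffix of $A^-$. If this suffix is empty, let $W_j$ be empty. Otherwise round its length up to a power of two, and let $W_j$ be the suffix of $A^-$ of that length, or all of $A^-$ if $A^-$ is shorter. Then

$$W_0\supseteq W_1\supseteq\dots\supseteq W_{h-1},\qquad|W_j|\le2|A^-\cap S_j(\sigma)|.$$

On $W_j$, the function $H_j$ is a sum of at most $2^j$ steps. Apply Lemma 5.2 with

$$a=2^j,\qquad b=b_j=\lceil B\,2^{(j-h)/4}\rceil,$$

and extend the resulting function $Z_j$ by zero. On $A^-$, let $z$ be the recorded part plus $\sum_jZ_j$.

*The count.* There are $\ell^{O(1)}$ choices of $A^-$ and $A^+$, and $N^{O(1+T/K)}$ choices of the recorded parts. The intervals $W_j$ are specified by a monotone sequence of length $h$ with at most $\log\ell+2$ possible values. There are at most $2^{h+\log\ell+1}=2\ell T$ such sequences. Finally,

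$$\sum_{j<h}2^{(j-h)/4}<6,\tag{7}$$

so $\sum_jb_j\le6B+h$. The functions $Z_j$ therefore have at most $64^{6B}T^6$ possibilities on each side. Let $\mathcal Z_\ell$ consist of the sequences given by all such descriptions. It does not depend on $F$, and it can be listed by enumerating the descriptions.

*The error.* By the Cauchy–Schwarz inequality, (7) and Lemma 5.2,

$$\begin{aligned}\sum_{y\in A^-}\|F_y-z_y\|^2&\le6\sum_{j<h}2^{(h-j)/4}\sum_{y\in W_j}\|H_j(y)-Z_j(y)\|^2\\&\le\frac{72}{B^2}\sum_{j<h}2^{3(h-j)/4}\,4^j\,|A^-\cap S_j(\sigma)|.\end{aligned}$$

Adding the contributions of $A^+$ and the remainder gives

$$\operatorname{err}(\sigma)\le K\frac{|S_h(\sigma)|}{|\sigma|}+\frac{72}{B^2}\sum_{j<h}2^{3(h-j)/4}\,4^j\,\frac{|S_j(\sigma)|}{|\sigma|}.$$

Sum over $\sigma$ and apply Lemma 5.3. This yields

$$\sum_\sigma\operatorname{err}(\sigma)\le\Bigl(\frac{2K}T+\frac{144\,T}{B^2}\sum_{j<h}2^{(j-h)/4}\Bigr)u(F),$$

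and (7) completes the proof. ■

**Theorem 5.5** *For every $\rho\ge5$, a deterministic algorithm achieves the factor $\rho$ for the motion energy in time $2^{O(\sqrt c/\rho)}N^{O(1)}$.*

PROOF: We may assume that $\rho\le5K$. Let $T$ be the least power of two that is at least $120K/\rho$. Let $B$ be the least positive integer with $5184\,T/B^2\le\rho/10$. Then

$$T/K=O(1),\qquad B=O(1+\sqrt K/\rho).$$

Also $T\le N^{O(1)}$, because $K\le|\mathcal L|^2$. Lemmas 5.1 and 5.4 now give the stated running time, with the factor $4+6\Lambda\le4+\rho/5\le\rho$. ■

**Corollary 5.6** *For every $d\ge1$, the factor $\max\{5,\sqrt c/(d\log N)\}$ can be achieved in time $N^{O(d)}$.*

In particular, the factor 5 is achievable in polynomial time whenever $c=O(\log^2N)$.

## 6 Optimality of the bounds

We now choose $K$ in the construction of Section 4. The resulting image instances satisfy $c=K$ and $K\le N=O(m^4K^2)$.

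### 6.1 The exponent of $c$

**Theorem 6.1** *For every $\epsilon>0$, it is NP-hard to achieve the factor $c^{1/2-\epsilon}$ on image instances.*

PROOF: Take $K=(2^{19}m^2)^{\lceil1/\epsilon\rceil}$. The instance has size polynomial in $m$, and $K^{1/2-\epsilon}\le2^{-19}\sqrt K/m^2$. By Corollary 4.5 with $s=1$, such an approximation decides whether $G$ is 3-colorable. ■

### 6.2 The running time and the logarithm

**Theorem 6.2** *Under Gap-ETH there is a constant $\delta>0$ for which the following hold on image instances.*

*(a) For every $d\ge1$, no algorithm running in time $O(N^d)$ achieves the factor $\max\{5,\delta\sqrt c/(d\log N)\}$.*

*(b) For every $0\le\theta<1/2$, no algorithm achieves the factor $\rho=5c^\theta$ in time $2^{\delta\sqrt c/\rho}N^{O(1)}$.*

PROOF: Take $\epsilon_0,\beta_0$ from Lemma 3.1. Put $\kappa=2^{-19}\epsilon_0$ and $\delta=\beta_0\kappa/4$. By Corollary 4.5, any factor

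$$\rho\le\kappa\sqrt K/m\tag{8}$$

distinguishes $\operatorname{del}(G)=0$ from $\operatorname{del}(G)\ge\epsilon_0m$. Assume that $m$ is large.

For (a), take $K=2^{\lceil\beta_0m/(4d)\rceil}$. Then $d\log N\ge\beta_0m/4$, so $\delta\sqrt K/(d\log N)$ satisfies (8). The factor 5 does too, since $K$ is exponential in $m$. Building the images, running the algorithm and counting the faults takes time $m^{O(d)}2^{\beta_0m/2}$. This contradicts Lemma 3.1.

For (b), take an integer $K$ with

$$5m/\kappa\le K^{1/2-\theta}\le10m/\kappa.$$

Then (8) holds, $N$ is polynomial in $m$, and $\delta\sqrt K/\rho\le\beta_0m/2$. This again contradicts Lemma 3.1. ■

## 7 Other penalties

Lemmas 4.1 and 4.3 do not mention $V$. We can therefore apply them to the energy (1) with other penalties.

### 7.1 Powers of the distance

**Theorem 7.1** *Let $\epsilon>0$. Consider two square images with five grey levels, on which exact matches are free. The following tasks are NP-hard.*

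*(a) Achieving the factor $|\mathcal P|^{1/2-\epsilon}$ for $V(\alpha,\beta)=\|\alpha-\beta\|^2$, when a mismatch costs at least $|\mathcal P|$.*

*(b) Achieving the factor $c^{1-1/\gamma-\epsilon}$ for $V(\alpha,\beta)=\min(t,\|\alpha-\beta\|)^\gamma$, when a mismatch costs at least $c=t^\gamma$. Here $\gamma\ge2$ is a fixed even integer and $t$ is part of the input.*

PROOF: For (a), Theorem 4.4 and Corollary 4.5 remain valid, because the upper bound there did not use truncation and each fault still costs at least $K$. We may assume $\epsilon<1/2$. Since $n\le24m\sqrt K$, we have $|\mathcal P|^{1/2-\epsilon}\le24mK^{1/2-\epsilon}$. It suffices to take $K=(2^{24}m^3)^{\lceil1/\epsilon\rceil}$.

For (b), a 3-colorable graph gives energy at most $48\cdot37^\gamma m^2w^2$. Any other graph gives energy at least $wt^\gamma/4$. The ratio is $\Omega(t^{\gamma-1}/m^2)$. Take $t$ to be a sufficiently large power of $m$. ■

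Part (a) concerns the penalty of Horn and Schunck with a data term that has not been linearized. With one-dimensional labels, this energy can be minimized exactly [14]. With labels $\{-n,\dots,n\}^2$, the exponent $1/2$ is tight by Corollary 5.6, since $c=O(|\mathcal P|)$.

Letting $\gamma$ grow in part (b) shows that the factor $2c$ for general semi-metrics cannot be replaced by $c^{1-\epsilon}$ unless P = NP, even on pairs of images.

### 7.2 Distance from a metric

For a semi-metric $V$, let $V^*(\alpha,\beta)$ be the least total penalty along a chain of labels from $\alpha$ to $\beta$. This is the largest metric below $V$. Define

$$\tau=\max_{\alpha\ne\beta}\frac{V(\alpha,\beta)}{V^*(\alpha,\beta)}.$$

Replacing $V$ by $V^*$ and applying [10, 17] achieves the factor $O(\tau\log|\mathcal L|)$. For a large class of penalties, this substitution is optimal on the grid up to logarithmic factors.

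For each $k$, let $\mathcal L_k=\{0,\dots,k\}^2$, and let $V_k(\alpha,\beta)=g_k(\|\alpha-\beta\|)$ for $\alpha\ne\beta$. Assume that $g_k$ is positive and nondecreasing on $[1,\infty)$, and that $g_k(2x)\le Ag_k(x)$ for a constant $A$ independent of $k$. Assume also that the table of $V_k$ is rational and computable in time $k^{O(1)}$. Write $\tau_k$ for its value of $\tau$.

**Theorem 7.2** *Assume ETH, and fix any such family. No polynomial-time algorithm achieves the factor $\tau_k/\log^3k$ for all large $k$ on the unweighted grid with arbitrary nonnegative data terms.*

PROOF: Suppose that one does. Then $\tau_k\ge\log^3k$ for large $k$, since no factor below 1 is achievable. Given a graph $G$ with $m$ vertices, put $k=2^{\lceil m^{3/4}\rceil}$, and omit the subscript $k$.

Choose labels attaining $\tau$. Let $R$ be their distance, and take a cheapest chain between them. Its total penalty is $g(R)/\tau$ and its total length is at least $R$. So some link has a length $r$ with

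$$\frac{g(r)}r\le\frac{g(R)}{\tau R}.\tag{9}$$

We have $1\le r<R\le\sqrt2\,k$, because every link costs less than $g(R)$. Since $\tau\le g(R)/g(r)\le A^{\lceil\log(R/r)\rceil}$, the ratio $R/r$ tends to infinity with $m$.

Put $s=\lfloor r\rfloor$ and $w=\lfloor R/(48r)\rfloor$, and construct the images of Section 4 with $t=w-5$. Set $D_p(\alpha)=0$ if $\alpha=sq$ for a pixel $q$ with $I'_q=I_p$. Otherwise set $D_p(\alpha)=k\max V$, which is at least $wg(R)$.

Suppose that $G$ is 3-colorable, and take $f$ from Lemma 4.1. The labels $s(p+f_p)$ belong to $\mathcal L_k$, because $24ws\le R/2\le k$. They have no data cost, and neighboring labels differ by at most $38s$. Hence $\min E=O(m^2w^2g(r))$. By (9), the algorithm returns a labeling of energy

$$O\Bigl(\frac{m^2}{\log^3k}\Bigr)\,wg(R)=o\bigl(wg(R)\bigr).$$

Since $g(R/192)\ge A^{-8}g(R)$, for large $m$ this labeling has two properties. It has no data cost, and fewer than $w/4$ neighboring pairs differ by $R/192$ or more.

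Conversely, a labeling with no data cost has the form $s(p+f_p)$, where $f$ has no mismatches. Each faulty pair of $f$ gives a difference of at least $s(t-1)$, which is at least $R/192$ for large $m$. If there are fewer than $w/4$ such pairs, Lemma 4.3 shows that $G$ is 3-colorable.

Testing the two properties thus decides 3-colorability in time $(mk)^{O(1)}=2^{O(m^{3/4})}$, contrary to ETH. ■

## 8 Conclusions

For the motion energy on the unweighted grid, the factor $2c$ can be lowered to $O(1+\sqrt c/\log N)$ in polynomial time. Under Gap-ETH, only the constant in this bound can be improved. The square root has a geometric explanation. Deforming a region of width $\sqrt c$ smoothly costs about $c$, while tearing it across costs about $c^{3/2}$.

Our algorithm locates the threshold, but its exponents are far too large for practical use. The lower bound uses both components of the displacement, one for each of two crossing stripes. It therefore leaves open the approximability on the grid of the truncated quadratic with one-dimensional labels, which is the case that arises in stereo.

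## Appendix: Coloring remains hard when vertices may be deleted

We prove Lemma 3.1. Take a formula with $m'$ clauses as in Section 3.3. The standard reduction to 3-coloring [11] uses a palette triangle, two literal vertices for each variable, and a gadget of at most six further vertices for each clause.

A satisfying assignment gives a proper coloring. Conversely, consider a proper coloring of an induced subgraph that contains the palette. It gives a truth value to each variable whose two literal vertices are present. These values satisfy every clause whose gadget and variables are entirely present.

Replace each palette vertex by $m'$ pairwise nonadjacent copies with the same neighbors. The new graph $G$ has $m\le15m'$ vertices, and it is 3-colorable if the formula is satisfiable.

Suppose that deleting fewer than $\epsilon_1m'/\Delta\le m'$ vertices makes $G$ 3-colorable. A copy of each palette vertex survives, and these copies form a triangle. Every other deleted vertex affects at most $\Delta$ clauses. So some assignment violates fewer than $\epsilon_1m'$ clauses. The lemma follows with $\epsilon_0=\epsilon_1/(15\Delta)$ and $\beta_0=\beta_1/15$. ■
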